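# Copositivity of invariant kernels on the sphere is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Schoenberg, a polynomial $f$ gives a positive semidefinite kernel $f(x\cdot y)$ on all spheres exactly when its coefficients are nonnegative. Copositive kernels, which yield exact formulations of the kissing number and other packing problems, have so far been handled by approximation. We prove that Schoenberg's criterion has no effective counterpart for them. No algorithm decides whether an integer polynomial is copositive on all spheres, even if its degree is bounded by a suitable absolute constant. On every single sphere $S^{n-1}$ with $n\ge6$, copositivity is undecidable for continuous semialgebraic $f$. In both settings there is a copositive program in one variable whose optimal value is not computable, so no computable hierarchy of inner approximations converges on it.

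## 1 Introduction

A continuous function $f$ on $[-1,1]$ defines a copositive kernel on $S^{n-1}$ when

$$\sum_{i,j=1}^{k} f(x_i\cdot x_j)\ \ge\ 0\qquad\text{for all }k\text{ and all }x_1,\dots,x_k\in S^{n-1}. \tag{1}$$

Such inequalities underlie the two-point bounds for spherical codes. Delsarte, Goethals and Seidel [7] obtain them from positive semidefinite (PSD) kernels, and Pfender [14] improved their bounds with solutions of (1) that are not PSD. Dobre, Dür, Frerick and Vallentin [8] showed that optimizing over all solutions gives the kissing number exactly.

PSD kernels are tractable because of Schoenberg's classification [15]. For copositive kernels, Kuryatnikova and Vera [11] constructed hierarchies of inner approximations, building on the matrix hierarchy of de Klerk and Pasechnik [10]. These capture the interior of the cone and give converging bounds under strict feasibility. Bekker and de Oliveira Filho [5] and Bekker [4] related them to other hierarchies and extended their scope. For matrices, much is also known on the boundary of the cone; see Baek and Vargas [2]. This leaves two natural questions. Do invariant copositive kernels have an exact, effective description like Schoenberg's? Failing that, is there a hierarchy that converges on every copositive program over them?

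We answer both questions in the negative. Theorem 1 shows that the complement of any recursively enumerable set can be encoded by (1). It suffices to use polynomials of bounded degree if all dimensions are allowed, and continuous semialgebraic functions if the dimension is any fixed $n\ge 6$. Theorem 2 gives a program in one variable with a noncomputable value. For polynomials in a fixed dimension, by contrast, (1) is decidable.

The closest earlier results concern inequalities required to hold in every dimension. Hatami and Norine [9] proved undecidability for graph homomorphism densities. Acevedo, Blekherman, Debus and Riener [1] did so for trace polynomials and for copositivity of product symmetric polynomials, and Debus and Schabert [6] for symmetric functions. These works use expressions of higher degree to encode Hilbert's tenth problem. Condition (1) is only quadratic in the point measure, and it involves a single function of one real variable.

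Our proof first stores the runs of a counter machine in the zeros of a nearest-neighbour quadratic form. Storing a computation in a ground state is a familiar idea from Hamiltonian complexity; see, for example, [3]. The main step is geometric: every such quadratic form can be simulated by one invariant kernel on the sphere.

Section 2 collects the tools. Section 3 states the main theorems and derives them from the simulation result, which is proved in Section 4 for polynomials and in Section 5 for a fixed sphere. Section 6 discusses consequences for hierarchies. A geometric proof is deferred to Section 7.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and $\mathbb N=\{0,1,\dots\}$, and abbreviate "recursively enumerable" to r.e. Semialgebraic functions are always defined over the real algebraic numbers, so they have finite descriptions.

### 2.1 Copositive kernels

A *weighting* of a set $V$ is a finitely supported function $p:V\to\mathbb R_+$, also viewed as a measure. A symmetric kernel $K$ is *copositive* if $\sum_{x,y}p_xp_yK(x,y)\ge0$ for all weightings. A weighting for which this sum is negative is a *witness*. On a sphere we put

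$$I_f(p)=\sum_{x,y}p_xp_y\,f(x\cdot y).$$

Let $\mathrm{COP}_n$ consist of the $f\in C[-1,1]$ that are copositive on $S^{n-1}$, and let $\mathrm{COP}_\infty=\bigcap_n\mathrm{COP}_n$. Approximating the weights by rationals and repeating points shows that $f\in\mathrm{COP}_n$ is equivalent to (1).

The next lemma is the weight-shifting argument of Motzkin and Straus [13].

**Lemma 1.** *If $x\ne y$ lie in the support of a witness of minimal support, then $2K(x,y)<K(x,x)+K(y,y)$.*

*Proof.* Otherwise the quadratic form is concave along the segment that moves weight between $x$ and $y$. One endpoint is then a witness with smaller support. ∎

### 2.2 Chains

A *chain* on a finite set $R$ is a pair of real $R\times R$ matrices $(S,T)$ with $S$ symmetric. We identify it with the form

$$E(z)=\sum_{k\in\mathbb Z}\big(z_k^{\top}Sz_k+2z_{k+1}^{\top}Tz_k\big)$$

on finitely supported sequences $z:\mathbb Z\to\mathbb R_+^R$. Any sum $\sum_kq(z_{k-1},z_k)$ with $q$ a quadratic form is of this kind. The chain is *copositive* if $E\ge0$. In that case the sum over one period of a nonnegative periodic sequence is also nonnegative, as one sees by truncating after many periods.

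Suppose that $R$ is divided into blocks, and call $z$ *pure* if each $z_k$ is supported in a single block. To *purify* a chain, replace $S_{ab}$ by $(S_{aa}+S_{bb})/2$ whenever $a$ and $b$ are in different blocks. This linear operation does not change $E$ on pure sequences. By Lemma 1, the purified chain is copositive if and only if $E\ge0$ on pure sequences.

### 2.3 Recovering types from inner products

An invariant kernel treats all points alike. The following proposition, proved in Section 7, allows it to distinguish $N$ types of points nevertheless.

**Proposition 1.** *For every $N\ge3$ there are unit vectors $c_1,\dots,c_N\in\mathbb Q^2$, a number $\delta\in(0,1)$ and a rational $\eta\in(0,\delta^2/2]$ with the following properties, where $\Theta=\{c_\sigma\cdot c_\tau:\sigma,\tau\in[N]\}$.*

*a. The numbers $1$ and $c_\sigma\cdot c_\tau$, for $\sigma<\tau$, differ pairwise by more than $4\eta$.*

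*b. For $\tau\ge3$ we have $c_\tau=-\kappa_1c_1-\kappa_2c_2$ with $\kappa_1,\kappa_2>3/2$.*

*c. Let $Y$ be a finite set of unit vectors in any dimension. Suppose that all its inner products are within $\eta$ of $\Theta$, and that some convex combination of $Y$ has norm at most $\delta$. Then there is a map $\iota:Y\to[N]$ with*

$$|x\cdot y-c_{\iota(x)}\cdot c_{\iota(y)}|\le\eta\qquad(x,y\in Y),$$

*whose image contains $1$, $2$ and at least one other element.*

We call $\iota(x)$ the *type* of $x$.

**Lemma 2.** *Suppose that $f(t)\ge t-\delta^2$ for all $t$, and that every $t$ with $f(t)<f(1)$ is within $\eta$ of $\Theta$. Then Proposition 1c applies to the support of any witness for $f$ of minimal support.*

*Proof.* Lemma 1 gives the condition on inner products. If the witness $p$ has total weight one, then $\|\sum_xp_xx\|^2\le I_f(p)+\delta^2<\delta^2$. ∎

## 3 Undecidability for the cone of copositive kernels

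**Theorem 1.** *Let $H\subseteq\mathbb N$ be r.e.*

*a. There is $F\in\mathbb Z[s,t]$ such that, for all $m\in\mathbb N$,*

$$F(m,\cdot)\in\mathrm{COP}_\infty\iff m\notin H.$$

*b. For every $n\ge6$ there are continuous semialgebraic functions $f_0,\dots,f_4$ such that, for all $m\in\mathbb N$,*

$$f_0+mf_1+\dots+m^4f_4\in\mathrm{COP}_n\iff m\notin H.$$

Taking $H$ to be the halting set gives the undecidability statements of the abstract.

**Theorem 2.** *There are a noncomputable number $\lambda^*\in(0,1)$ and polynomials $f,g\in\mathbb Z[t]$ such that*

$$\{\lambda\in[0,1]:f+\lambda g\in\mathrm{COP}_\infty\}=[\lambda^*,1].$$

*For every $n\ge6$ the same holds for $\mathrm{COP}_n$, with continuous semialgebraic $f$ and $g$. Moreover, every r.e. set of rational upper bounds on $\lambda^*$ has infimum strictly larger than $\lambda^*$.*

Both results rest on the following simulation theorem.

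**Theorem 3.** *Fix a finite set $R$ and $n\in\{6,7,\dots\}\cup\{\infty\}$. There is an affine map $\Phi_n$ from chains on $R$ to $C[-1,1]$ such that a chain with entries in $[-1,1]$ is copositive if and only if its image lies in $\mathrm{COP}_n$. The coefficients of $\Phi_\infty$ belong to $\mathbb Q[t]$. For finite $n$, those of $\Phi_n$ are continuous semialgebraic functions.*

In the rest of this section we construct the chains to which Theorem 3 is applied.

### 3.1 Encoding counter machines

A nondeterministic *counter machine* has $r$ counters, a finite set of states $Q$ with an initial state $q_0$ and a final state $q_f$, and finitely many instructions $(q,a,Z,b,q')$. Here $q,q'\in Q$, $a,b\in\{0,1\}^r$ and $Z\subseteq[r]$. The instruction applies to a configuration $(q,\xi)\in Q\times\mathbb N^r$ if $\xi\ge a$ with equality on $Z$, and it leads to $(q',\xi-a+b)$. This covers increments, decrements and zero tests.

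A run on input $m$ begins at $(q_0,(m,0,\dots,0))$, and it is *accepting* if it ends in state $q_f$. Counter machines simulate Turing machines, so every r.e. set is the set of inputs on which some machine has an accepting run [12].

Given a machine and an input $m$, we define the blocks of $R$ and linear maps $A,B:\mathbb R^R\to\mathbb R^Q\otimes\mathbb R^{1+r}$ as follows. In the table, $w\in\mathbb R$ and $v\in\mathbb R^r$.

| block | coordinates | $A$ | $B$ |
|---|---|---|---|
| start | $w$ | $0$ | $e_{q_0}\otimes(w,wm,0,\dots,0)$ |
| $(q,a,Z,b,q')$ | $(w,v)$ with $v_Z=0$ | $e_q\otimes(w,wa+v)$ | $e_{q'}\otimes(w,wb+v)$ |
| stop | $(w,v)$ | $e_{q_f}\otimes(w,v)$ | $0$ |

For a sequence $z$, put $\rho_k=Az_k-3Bz_{k-1}$, and let $s_k$ be the start coordinate of $z_k$.

Every accepting run has an *exact encoding*. This is the pure sequence with $s_0=1$, with the $k$th instruction at position $k$, and with the stop block at the end. At position $k\ge1$ we take $(w,v)=3^k(1,\xi-a)$, where $\xi$ is the current counter vector and $a=0$ for the stop block. All its $\rho_k$ vanish.

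In a pure sequence, call a position $j$ with $s_j>0$ a *start*. Call it *good* if, for some $k>j$, the vectors $z_{j+1},\dots,z_k$ are nonzero and their blocks are the instructions of an accepting run followed by the stop block. All other starts are *bad*.

**Lemma 3.** *Every pure sequence satisfies*

$$(m+3)^2\sum_k\|\rho_k\|^2\ \ge\sum_{j\text{ bad}}s_j^2.$$

*Proof.* For each bad start $j$ we find $k>j$ such that $\|\rho_k\|\ge s_j/(m+3)$ and no start lies strictly between $j$ and $k$. Distinct starts receive distinct $k$, so this suffices. We may assume $j=0$ and $s_0=1$. Write $w_k$ for the $w$-coordinate of $z_k$.

Consider the following statement for $k\ge1$. The vectors $z_1,\dots,z_{k-1}$ are nonzero, their blocks form a run ending in a configuration $(q,\xi)$, and

$$Bz_{k-1}=w_{k-1}\,e_q\otimes(1,\xi+d),\qquad w_{k-1}\ge2^{k-1},\qquad\|d\|_\infty\le\sum_{i=1}^{k-1}\frac{m+i+1}{2^i(m+3)}. \tag{2}$$

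It holds for $k=1$. The infinite series corresponding to the last sum equals $1$, so $\|d\|_\infty<1$. Also $\|\xi\|_\infty\le m+k-1$.

Assume (2) and $\|\rho_k\|<1/(m+3)$. Let $(\rho',\rho'')\in\mathbb R\times\mathbb R^r$ be the $q$-component of $\rho_k$. Since $3w_{k-1}+\rho'\ge2^k>0$, the block of $z_k$ is an instruction leaving $q$, or it is the stop block and $q=q_f$. The latter is impossible for a bad start. Hence $w_k=3w_{k-1}+\rho'$ and $Az_k=w_ke_q\otimes(1,\xi+d')$, where

$$d'-d=\frac{\rho''-\rho'(\xi+d)}{w_k},\qquad\|d'-d\|_\infty\le\frac{m+k+1}{2^k(m+3)}.$$

In particular $\|d'\|_\infty<1$. Nonnegativity of $z_k$ gives $\xi+d'\ge a$, with equality on $Z$. Since $\xi$ and $a$ are integral, the same holds for $\xi$. So the instruction applies to $(q,\xi)$, and (2) holds for $k+1$.

Because $z$ has finite support, this induction must stop. At that point $\|\rho_k\|\ge1/(m+3)$. ∎

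**Proof of Theorem 1.** Take a machine accepting $H$, and let $E_m$ be the purification of

$$\sum_k\big((m+3)^2\|\rho_k\|^2-s_k^2\big).$$

If $m\in H$, an exact encoding has value $-1$. If $m\notin H$, all starts are bad, and $E_m$ is copositive by Lemma 3.

The set $R$ does not depend on $m$. The entries of $E_m$ are rational polynomials in $m$ of degree at most four, so they are bounded in absolute value by $C(m+1)^4$ for some integer $C$. By Theorem 3, the function

$$C(m+1)^4\,\Phi_n\!\left(\frac{E_m}{C(m+1)^4}\right)$$

lies in $\mathrm{COP}_n$ exactly when $m\notin H$. It is a polynomial of degree at most four in $m$. For $n=\infty$ we clear denominators. ∎

### 3.2 A program with a noncomputable value

We use Specker's idea [16] of recording a nonrecursive set in the limit of an increasing computable sequence. For $D\subseteq\{1,2,\dots\}$ and a nonnegative $y\in\ell^2(\mathbb N)$, put

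$$\Psi_D(y)=\sum_{k\in D}y_k^2-\sum_{k\ge1}(4y_k-y_{k-1})^2,\qquad\lambda(D)=\sup_{y_0=1}\Psi_D(y).$$

By continuity, the supremum may be restricted to finitely supported rational $y$.

**Lemma 4.** *We have $0\le\lambda(D)\le1/8$, and $\Psi_D(y)\le\lambda(D)y_0^2$ for all $y$. If $D$ is r.e. but not recursive, then $\lambda(D)$ is the supremum of an r.e. set of rationals and is not computable.*

*Proof.* Let $\sigma$ be the norm of $(y_1,y_2,\dots)$. The triangle inequality gives

$$\Psi_D(y)\le\sigma^2-\max(3\sigma-y_0,0)^2\le y_0^2/8.$$

Together with homogeneity and the choice $y_k=4^{-k}$, this proves the first sentence.

Given $y$ with $y_0=1$, define $y'$ by $y'_0=1$ and $4y'_k-y'_{k-1}=|4y_k-y_{k-1}|$. Then $y'\in\ell^2$ and $y'_k\ge\max(y_k,4^{-k})$. Therefore

$$\lambda(D'\cup\{j\})\ge\lambda(D')+16^{-j}\qquad\text{whenever }j\notin D'. \tag{3}$$

Now let $D$ be r.e. The number $\lambda(D)$ is the supremum of the r.e. set of values $\Psi_{D'}(y)$, where $D'\subseteq D$ is finite and $y$ is rational and finitely supported with $y_0=1$. If $\lambda(D)$ were computable, then for any $j$ we could find such a value exceeding $\lambda(D)-16^{-j}$. By (3), $j\in D$ if and only if $j\in D'$, so $D$ would be recursive. ∎

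**Proof of Theorem 2.** Let $H$ be a nonrecursive r.e. set of positive integers. Consider the following machine on input $m=0$. In round $j=1,2,\dots$ it doubles its first two counters, using the same routine for each. It then increments either the first counter, by a special *marked* instruction, or the second. After any round it may instead begin a final check. There it reads its earlier choices from the two counters, and accepts if all marked rounds belong to $H$.

Before round $j$ the two counters sum to $2^{j-1}-1$, and the running time of the doubling routine is affine in the counter value. So the choice in round $j$ occurs at a computable time $t_j$ that does not depend on earlier choices. The set $D=\{t_j:j\in H\}$ is r.e. and not recursive. The marked times of any accepting run lie in $D$, and every finite subset of $D$ arises from arbitrarily long accepting runs. Put $\lambda^*=\lambda(D)$.

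Add to each instruction block one coordinate that is ignored by $A$ and $B$. Let $y_k$ be the sum of these new coordinates of $z_k$, and let $y_k^*$ be the one belonging to the marked instruction. Let $E_\lambda$ be the purification of

$$\sum_k\big(9\|\rho_k\|^2+\lambda s_k^2\big)+\sum_k\big((4y_k-y_{k-1}-s_{k-1})^2-(y_k^*)^2\big). \tag{4}$$

Let $z$ be pure, and split the second sum into the ranges $j<k\le j'$, where $j<j'$ are consecutive zeros of $y$. By purity, $s_k=0$ for $j<k<j'$. Hence this range contributes

$$-\Psi_{D_j}(s_j,y_{j+1},\dots,y_{j'-1},0,\dots)\ \ge\ -\lambda(D_j)s_j^2,$$

where $D_j$ is the set of marked positions strictly between $j$ and $j'$, counted from $j$. For a good start, $D_j\subseteq D$ and so $\lambda(D_j)\le\lambda^*$. The loss at the bad starts is covered by $9\sum_k\|\rho_k\|^2$, by Lemma 3. Thus $E_\lambda$ is copositive for $\lambda\ge\lambda^*$.

If $\lambda<\lambda^*$, choose a finite $D'\subseteq D$ and a finitely supported $y$ with $y_0=1$ and $\Psi_{D'}(y)>\lambda$. Take the exact encoding of a sufficiently long accepting run with marked times $D'$, and place $y_1,y_2,\dots$ in the new coordinates. Then (4) equals $\lambda-\Psi_{D'}(y)<0$.

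Now apply Theorem 3 to $E_\lambda/C$ for a large integer $C$. The last assertion of Theorem 2 follows from Lemma 4, since a number that can be effectively approached from both sides is computable. ∎

## 4 Polynomial kernels on all spheres

This section proves Theorem 3 for $n=\infty$. All constants are uniform over the chains under consideration.

We may assume that $S_{aa}=1$ for all $a$, at the cost of allowing entries in $[-3,3]$. Indeed, double every coordinate and replace $E$ by

$$E(z^++z^-)+\sum_{k,a}(1-S_{aa})\big(z_k^+(a)-z_k^-(a)\big)^2.$$

This chain has unit diagonal, depends affinely on $E$, and is copositive exactly when $E$ is.

### 4.1 Construction of the polynomial

Apply Proposition 1 with $N=2+4|R|$. Identify the types $\tau\ge3$ with the pairs $(a,j)\in R\times\mathbb Z/4$, and call $j$ the *phase*. Choose positive rationals $\beta,\varepsilon,\gamma$ with $\beta^2+\varepsilon^2=1$ and $\gamma>1$. To each pair of types we attach inner products $\ell$, called *labels*, and *values* $V(\ell)$.

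| types | label $\ell$ | value $V(\ell)$ |
|---|---|---|
| $1,2$ | $c_1\cdot c_2$ | $\gamma^2c_1\cdot c_2$ |
| $i\le2,\ \tau\ge3$ | $\beta\,c_i\cdot c_\tau$ | $\gamma\,c_i\cdot c_\tau$ |
| $\sigma,\tau\ge3$ | $\beta^2c_\sigma\cdot c_\tau+\varepsilon^2G$ | $c_\sigma\cdot c_\tau+(\gamma^2-1)v_{\sigma\tau}(G)$ |

Here $G$ ranges over $\{0,1\}$ for equal phases and over $\{0,\frac14,\frac12,\frac34\}$ otherwise. The function $v_{\sigma\tau}=v_{\tau\sigma}$ vanishes except that

$$v_{(a,j),(b,j)}(1)=S_{ab},\qquad v_{(a,j+1),(b,j)}(\tfrac34)=T_{ab}.$$

Take $\varepsilon$ and $\gamma-1$ so small that $\beta>0.95$ and each label and value is within $\eta/2$ of the corresponding element of $\Theta$. By Proposition 1a, labels coincide only for pairs of equal types. These all have the labels $1$ and $\beta^2$, with values $\gamma^2$ and $1$. So $V$ is well defined on the finite set $L\subset\mathbb Q$ of labels.

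Let $h$ be the Hermite interpolant of degree less than $2|L|$ with $h(\ell)=V(\ell)$ and $h'(\ell)=0$ on $L$. Put

$$f(t)=\Phi_\infty(S,T)(t)=h(t)+K\prod_{\ell\in L}(t-\ell)^2.$$

Let $\omega\in(0,\eta/2]$ be a small number, to be fixed below, that is less than half the smallest gap in $L$. Near a label, $h(t)=V(\ell)+O((t-\ell)^2)$. Away from the labels, the product is bounded below. So for a sufficiently large integer $K$,

$$f(t)\ge V(\ell)\ \text{ if }|t-\ell|\le\omega,\qquad f(t)\ge f(1)=\gamma^2\ \text{ if }\operatorname{dist}(t,L)>\omega. \tag{5}$$

The map $\Phi_\infty$ is affine with coefficients in $\mathbb Q[t]$, and $f$ satisfies the hypotheses of Lemma 2.

### 4.2 From a chain to points

Suppose $E(z)<0$. Take orthonormal vectors $e_k$ orthogonal to $\mathbb R^2$, and let $u_k=(e_k+e_{k+1}+e_{k+2}+e_{k+3})/2$. Then $u_k\cdot u_l=\max(1-|k-l|/4,0)$.

Give weight $z_k(a)$ to the unit vector $\beta c_{(a,k\bmod4)}+\varepsilon u_k$. By Proposition 1b, we can give $c_1,c_2$ nonnegative weights $p_1,p_2$ with

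$$\gamma p_1c_1+\gamma p_2c_2+\sum_{k,a}z_k(a)\,c_{(a,k\bmod4)}=0.$$

Every inner product in this weighting $p$ is a label, and the table gives $I_f(p)=(\gamma^2-1)E(z)<0$.

### 4.3 From points to a chain

Suppose that the chain is copositive but that $f$ has a witness $p$ on some sphere. Choose $p$ with minimal support $Y$. Lemma 2 assigns types to the points of $Y$. By Lemma 1 and (5), the inner product of two distinct points is within $\omega$ of a label other than $1$. By Proposition 1a, this label belongs to their pair of types; for equal types it is $\beta^2$.

Below, implied constants depend only on $N$, the $c_\tau$ and $\varepsilon$, and $\omega$ is chosen small in terms of these.

Pick $b_1,b_2\in Y$ of types $1,2$. Identify their span with $\mathbb R^2$ so that $b_i=c_i+O(\omega)$. For a point $x$ of type $\tau\ge3$, its inner products with $b_1$ and $b_2$ give

$$x=\beta c_\tau+\varepsilon u_x+O(\omega),\qquad u_x\perp\mathbb R^2,\quad\|u_x\|=1. \tag{6}$$

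We claim that $b_1$ is the only point of type $1$. Another such point $b_1'$ would satisfy $\|b_1-b_1'\|=\sqrt2\,\varepsilon+O(\omega)$. Fix $x$ of some type $\tau\ge3$. By (6) and Proposition 1b,

$$\|x+\beta\kappa_1b_1+\beta\kappa_2b_2\|=\varepsilon+O(\omega),$$

and the same holds with $b_1'$ in place of $b_1$. Hence $\|b_1-b_1'\|\le2\varepsilon/(\beta\kappa_1)+O(\omega)$, which contradicts $\beta\kappa_1>1.425>\sqrt2$. Likewise $b_2$ is the only point of type $2$.

For two other points $x,y$, let $G_{xy}$ be the parameter of their label. By (6),

$$u_x\cdot u_y=G_{xy}+O(\omega).$$

Thus $G_{xy}=1$ implies $\|u_x-u_y\|=O(\sqrt\omega)$. It follows that $G_{xy}=1$ is an equivalence relation and that $G_{xy}$ depends only on the classes of $x$ and $y$. Each class has a single phase.

Draw an arrow from a class of phase $j$ to one of phase $j+1$ when $G=3/4$. No class has two outgoing or two incoming arrows. Otherwise we would have unit vectors with $u\cdot(u'+u'')=3/2+O(\omega)$ and $\|u'+u''\|=\sqrt2+O(\omega)$.

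The classes therefore form disjoint directed paths and cycles. Recording the weight of each $a\in R$ in each class turns a component into a finitely supported or periodic sequence $z$. By (5) and the table,

$$I_f(p)\ge\Big\|\gamma p_{b_1}c_1+\gamma p_{b_2}c_2+\sum_{\iota(x)\ge3}p_xc_{\iota(x)}\Big\|^2+(\gamma^2-1)\sum_{\text{components}}E(z)\ge0,$$

where a cycle contributes one period. This contradiction proves Theorem 3 for $n=\infty$. ∎

## 5 Kernels on a single sphere

The preceding construction uses a new dimension for each position of the chain. In a fixed dimension we use a new length scale instead. We pass from chains to kernels on lines, then to circles in $\mathbb R^4$, and finally to one invariant kernel on $S^{n-1}$. Constants are again uniform over chains with entries in $[-1,1]$.

### 5.1 Replacing shifts by dilations

**Lemma 5.** *Let $\theta>1$ be algebraic. There are matrices $C^{-2},\dots,C^2$, linear in $(S,T)$ with algebraic coefficients, such that*

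$$\mathcal K\big((a,x),(b,y)\big)=\sum_{l=-2}^2C^l_{ab}\,\big|\theta^{l/2}x-\theta^{-l/2}y\big|$$

*is a symmetric kernel on $R\times\mathbb R$, vanishes when $x=0$, and is copositive exactly when the chain is.*

*Proof.* Let $J_x=\{tx:1\le t<\theta\}$. For a weighting $\mu=(\mu_a)$ and $s\ne0$, put $\zeta(s)_a=\mu_a\{x:s\in J_x\}$. Define $\mathcal K$ as the symmetric kernel of the quadratic form

$$\int_{\mathbb R}\Big(\zeta(s)^\top S\zeta(s)+2\theta^{-1/2}\zeta(s/\theta)^\top T\zeta(s)\Big)ds. \tag{7}$$

It vanishes when $x=0$. It has the stated shape because $s/\theta\in J_x$ means $s\in J_{\theta x}$, and because

$$2\,|J_x\cap J_y|=|x-\theta y|+|\theta x-y|-(1+\theta)|x-y|.$$

A change of variables shows that (7) equals $\int_{1\le|s|<\theta}E(z^s)\,ds$, where $z^s_k=\theta^{-k/2}\zeta(\theta^{-k}s)$. So it is nonnegative if the chain is copositive. Conversely, given $z$, the weights $\theta^{k/2}z_k(a)$ at the points $(a,\theta^{-k})$ give the value $(\theta-1)E(z)$. ∎

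From now on $\theta=\sqrt2$. For $u,v\in\mathbb R^2$ put

$$k_l(u,v)=\big|\theta^{l/2}u_2v_1-\theta^{-l/2}u_1v_2\big|.$$

Substituting $x=u_2/u_1$ and $y=v_2/v_1$ and multiplying by $|u_1v_1|$ turns $\mathcal K$ into the kernel $\sum_lC^l_{ab}k_l(u,v)$ on $R\times S^1$. We call this kernel $\mathcal K$ as well. It vanishes when $u=(1,0)$. By rescaling of weights and continuity, it is copositive exactly when the chain is.

### 5.2 Circles in four dimensions

Two circles in $\mathbb R^4$ provide only one bilinear form, namely their inner product, whereas $\mathcal K$ involves five. We therefore distribute its terms over many copies of each circle.

**Lemma 6.** *There are a finite set $\mathcal T$, two-dimensional subspaces $\Pi_\tau\subset\mathbb R^4$ for $\tau\in\mathcal T$, and functions $\phi_{\sigma\tau}=\phi_{\tau\sigma}$ on $[-1,1]$ of the form*

$$\phi_{\tau\tau}(G)=1-\sqrt{1-G^2},\qquad\phi_{\sigma\tau}(G)=a_{\sigma\tau}+b_{\sigma\tau}|G|\quad(\sigma\ne\tau),$$

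*such that the following holds for the kernel $\phi_{\sigma\tau}(u\cdot v)$ on the disjoint union of the unit circles of the $\Pi_\tau$. If the chain is copositive, so is this kernel. Otherwise the kernel has a witness that gives all circles the same total weight.*

*The data are algebraic. Only the coefficients $a_{\sigma\tau},b_{\sigma\tau}$ may depend on the chain, and they do so affinely.*

*Proof.* For a signed measure $\nu$ on $S^1$ let $\|\nu\|^2=\iint(1-k_0)\,d\nu\,d\nu$. From

$$1-|\sin\varphi|=1-\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{\cos2j\varphi}{4j^2-1}$$

we see that $\|\nu\|$ is equivalent to the norm of $\nu$ as a functional on the antipodally even functions in the Sobolev space $H^1(S^1)$. We claim that

$$\Big|\iint k_l\,d\nu\,d\nu'\Big|\le C\|\nu\|\,\|\nu'\|\qquad(|l|\le2). \tag{8}$$

For $l=0$ this follows from the same expansion. In general $k_l(u,v)=k_0(u,Dv)$ with $D=\operatorname{diag}(\theta^{l/2},\theta^{-l/2})$. The operator taking $\psi$ to the function $v\mapsto\|Dv\|\,\psi(Dv/\|Dv\|)$ is bounded on the even functions in $H^1$, so (8) follows by duality.

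Let $\Gamma=(\mathbb Z/48)^2$ and $\mathcal T=R\times\Gamma\times\{+,-\}$. For $g=(i,j)\in\Gamma$, let $A_g,B_g\in\mathbb R^2$ be the unit vectors at angles $(i+j)\pi/24$ and $(i-j)\pi/24$. Define isometries $\mathbb R^2\to\mathbb R^4$ by

$$W_{g,+}u=(u_2A_g,\ u_1B_g),\qquad W_{g,-}v=(v_1A_g,\ -v_2B_g),$$

and let $\Pi_{(a,g,\pm)}$ be the image of $W_{g,\pm}$. For all $g$ and $(i,j)$ in $\Gamma$,

$$W_{g,+}u\cdot W_{g+(i,j),-}v=u_2v_1\cos\frac{(i+j)\pi}{24}-u_1v_2\cos\frac{(i-j)\pi}{24}.$$

The absolute value of this expression is a positive multiple of $k_l(u,v)$ when $(i,j)=g_l$, where

$$g_0=(0,0),\qquad g_{\pm1}=(3,\mp3),\qquad g_{\pm2}=(4,\mp4).$$

It is a positive multiple of $k_0(u,v)$ when $(i,j)\in\Gamma_0=\{(0,0),(1,0),(0,1)\}$.

Identify each circle with $S^1$ through $W_{g,\pm}$, and consider the quadratic form

$$\mathcal D(\mu)=\sum_{g,l,a,b}C^l_{ab}\iint k_l\,d\mu_{a,g,+}\,d\mu_{b,g+g_l,-}+\Lambda\sum_{a,g}\sum_{g'\in\Gamma_0}\|\mu_{a,g,+}-\mu_{a,g+g',-}\|^2.$$

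Each measure occurs three times in the second sum. Hence $\mathcal D/(3\Lambda)$ has a kernel of the required form.

Let $\bar\mu_a$ be the mean of the measures $\mu_{a,g,\pm}$, and write $\mu=\bar\mu+\nu$. In the first sum, the terms without $\nu$ give $|\Gamma|\,\mathcal K(\bar\mu,\bar\mu)$. The terms linear in $\nu$ give

$$\mathcal K\Big(\sum_g\nu_{g,+},\ \bar\mu\Big)+\mathcal K\Big(\bar\mu,\ \sum_g\nu_{g,-}\Big)=0,$$

because $\mathcal K$ is symmetric and $\nu$ has mean zero. By (8), the remaining terms are at least $-C'\sum\|\nu_{a,g,\pm}\|^2$.

The graph joining $(g,+)$ to $(g+g',-)$ for $g'\in\Gamma_0$ is connected. So for a large integer $\Lambda$, the second sum in $\mathcal D$ outweighs these remaining terms. We obtain $\mathcal D(\mu)\ge|\Gamma|\,\mathcal K(\bar\mu,\bar\mu)$, with equality when $\nu=0$.

If the chain is copositive, this gives $\mathcal D\ge0$. Otherwise take a witness for $\mathcal K$, equalize the total weights of its components by adding weight at $(1,0)$, and use it on every copy. ∎

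### 5.3 Confining points to the circles

**Proof of Theorem 3 for $6\le n<\infty$.** Write $\mathbb R^n=\mathbb R^2\oplus\mathbb R^{n-2}$, with the planes $\Pi_\tau$ in the second summand. All choices below are algebraic.

*The intended configuration.* Choose a finite list of unit vectors $w_\sigma\in\mathbb R^{n-2}$ that contains a basis of $\Pi_\tau^\perp\cap\mathbb R^{n-2}$ for each $\tau$, as well as three copies of a basis of $\mathbb R^{n-2}$. Apply Proposition 1 with the types $1,2$, one type for each $w_\sigma$, and one type for each $\tau\in\mathcal T$. We call the types outside $\mathcal T$ *pins*. With $\beta^2+\varepsilon^2=1$, put

$$b_1=c_1,\qquad b_2=c_2,\qquad b_\sigma=\beta c_\sigma+\varepsilon w_\sigma.$$

Let $X_\sigma=\{b_\sigma\}$ for a pin, and let $X_\tau=\{\beta c_\tau+\varepsilon u:u\in\Pi_\tau,\ \|u\|=1\}$ for $\tau\in\mathcal T$. Take $\varepsilon>0$ so small that all inner products between $X_\sigma$ and $X_\tau$ are within $\eta/2$ of $c_\sigma\cdot c_\tau$.

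Call a pair of distinct types *tight* if both are pins, or if it consists of a pin $\sigma$ and a type $\tau\in\mathcal T$ with $b_\sigma\perp\Pi_\tau$. For a tight pair, the inner product on $X_\sigma\times X_\tau$ is a constant $t_{\sigma\tau}$. By the choice of the list,

$$\operatorname{span}\{b_\sigma:\sigma\text{ is a pin tight with }\tau\}=\begin{cases}\mathbb R^n&\text{if }\tau\text{ is a pin},\\ \Pi_\tau^\perp&\text{if }\tau\in\mathcal T.\end{cases} \tag{9}$$

For $\tau\in\{1,2\}$ this uses that three pins with the same $w_\sigma$ have differences spanning $\mathbb R^2$.

Next we build a matrix that forces every type to appear. By Proposition 1b, there are $m_1,m_2>0$ with $m_1c_1+m_2c_2+\sum_{\tau\ge3}c_\tau=0$. In $\mathbb R^N$, perturb $c_1,c_3,\dots,c_N$ slightly to linearly independent unit vectors $v_1,v_3,\dots,v_N$. Let $v_2$ be the unit vector opposite to $m_1v_1+\sum_{\tau\ge3}v_\tau$; it is close to $c_2$. Up to scale, the $v_\tau$ satisfy exactly one linear relation. Its coefficients are positive, and they are equal for $\tau\ge3$.

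Multiply the vectors $v_\sigma$ of the pins by a number $\gamma>1$ close to $1$, and let $P$ be the resulting Gram matrix. It has a positive null vector that is constant on $\mathcal T$.

*The function.* Call $\{t\in[-1,1]:|t-c_\sigma\cdot c_\tau|\le\eta\}$ the *window* of the pair $\sigma,\tau$. Extend each $\phi_{\sigma\tau}$ continuously to $\mathbb R$, constant on either side of $[-1,1]$. On the windows define

$$h(t)=\begin{cases}P_{\sigma\tau}+(\gamma^2-1)\,\phi_{\sigma\tau}\big((t-\beta^2c_\sigma\cdot c_\tau)/\varepsilon^2\big)&\text{if }\sigma,\tau\in\mathcal T,\\ P_{\sigma\tau}&\text{if }\sigma\ne\tau\text{ and at least one is a pin}.\end{cases}$$

The formulas for $\sigma=\tau\in\mathcal T$ agree with each other. They give $h(1)=\gamma^2$, which is the diagonal entry of $P$ at a pin. Define $e(t)=|t-t_{\sigma\tau}|^{1/2}$ on the window of a tight pair, and $e(t)=0$ on the other windows. Extend $h$ and $e$ continuously to $[-1,1]$, linearly between windows and constantly near $-1$. Put

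$$f(t)=\Phi_n(S,T)(t)=h(t)+Ke(t)+K\max\big(\operatorname{dist}(t,\Theta)-\eta/2,\ 0\big).$$

This function is continuous, semialgebraic and affine in the chain. If the perturbation and $\gamma-1$ are small, then $h$ is within $\eta$ of $c_\sigma\cdot c_\tau$ on each window. So for large $K$, $f$ satisfies the hypotheses of Lemma 2.

Let $p$ be a weighting of $\bigcup_\tau X_\tau$, and let $M_\tau$ be its total weight on $X_\tau$. Then

$$I_f(p)=I_h(p)=M^\top PM+(\gamma^2-1)\,\mathcal D(\mu)/(3\Lambda), \tag{10}$$

where $\mu$ is the part of $p$ on the circles. If the chain is not copositive, take the witness from Lemma 6 and weight the pins so that $PM=0$. Then $I_f(p)<0$.

*The converse.* Suppose that the chain is copositive but that $f$ has a witness $p$ on $S^{n-1}$, of minimal support and total weight one. Lemma 2 assigns types to its points. Let $M_\tau$ be the weight of type $\tau$. Then

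$$0>I_f(p)\ge I_h(p)\ge\Big\|\sum_\tau M_\tau v_\tau\Big\|^2-O(\gamma-1).$$

The only relation among the $v_\tau$ has positive coefficients. So, having fixed $\gamma$ close enough to $1$, we get $M_\tau\ge M_0>0$ for all $\tau$. Neither $M_0$ nor any constant below depends on $K$ or $p$.

For each pin $\sigma$, choose independently a point $y_\sigma$ of that type, with probability proportional to its weight. Put

$$\Delta_0=\sum_{\sigma\ne\sigma'\text{ pins}}|y_\sigma\cdot y_{\sigma'}-t_{\sigma\sigma'}|,\qquad\Delta(x)=\Delta_0+\sum_{\substack{\sigma\text{ pin}\\ \text{tight with }\iota(x)}}|x\cdot y_\sigma-t_{\sigma\iota(x)}|.$$

Since the square root is subadditive and $M_\sigma\ge M_0$, the expectation of $\sum_xp_x\sqrt{\Delta(x)}$ is $O(I_e(p))$. Fix a choice for which this sum is $O(I_e(p))$.

The $b_\sigma$ contain a basis of $\mathbb R^n$, and the Gram–Schmidt process is Lipschitz near a basis. So after an orthogonal transformation, $y_\sigma=b_\sigma+O(\Delta_0)$ for the pins in this basis. Taking inner products with them gives the same estimate for all pins. When $\Delta_0$ is not small, the estimate is trivial.

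Now let $x$ have type $\tau$. If $\tau$ is a pin, (9) gives $x=b_\tau+O(\Delta(x))$. If $\tau\in\mathcal T$, (9) shows that the component of $x$ in $\Pi_\tau^\perp$ is $\beta c_\tau+O(\Delta(x))$. Its component in $\Pi_\tau$ then has length $\varepsilon+O(\Delta(x))$. In both cases, $x$ is within $O(\Delta(x))$ of a point $\pi(x)\in X_\tau$.

Let $\tilde p$ be the image of $p$ under $\pi$. The numbers $x\cdot y$ and $\pi(x)\cdot\pi(y)$ lie in the same window, where $h$ is Hölder continuous with exponent $1/2$. Hence $I_h(p)\ge I_h(\tilde p)-CI_e(p)$. By (10) and Lemma 6, $I_h(\tilde p)\ge0$. For $K\ge C$ we conclude that

$$I_f(p)\ge I_h(p)+KI_e(p)\ge0,$$

a contradiction. ∎

## 6 Connection to the existing approximation hierarchies

**Certificates.** Consider any sound notion of finite certificate for copositivity whose validity can be checked by an algorithm. Examples are the hierarchies of [11] with polynomial tensors, and sums of squares with arbitrary multipliers, in each case with algebraic coefficients. The parameters $m$ in Theorem 1 that have a certificate form an r.e. set. If $H$ is not recursive, its complement is not r.e. Hence infinitely many copositive kernels in the family have no certificate. This differs from the matrix case, where copositivity is decidable by Tarski's theorem [17].

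**Convergence.** Apply any computable sequence of inner approximations to the program

$$\min\{\lambda\in[0,1]:f+\lambda g\text{ is copositive}\}$$

of Theorem 2. The rational upper bounds it certifies stay a positive distance above the optimum. So for general programs, no improvement of the hierarchy can remove the need for an assumption such as the strict feasibility used in [11]. The stable set programs of compact topological packing graphs are not affected, since the hierarchy always converges on them [5].

**The decidable cases.** If $f-\varepsilon$ is copositive for some $\varepsilon>0$, then any $r+2$ unit vectors satisfy

$$\sum_{i\ne j}f(x_i\cdot x_j)\ge\varepsilon(r+2)^2-(r+2)f(1).$$

For large $r$ the left side is therefore always nonnegative. This is the level $r$ condition of the linear hierarchy in [11]. It implies copositivity, and for semialgebraic $f$ it can be checked by Tarski's theorem, in one dimension or in all dimensions at once. Witnesses can be found by exhaustive search. So every undecided instance lies on the boundary of the cone.

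If $f$ is a polynomial of degree $d$ and $n$ is fixed, then $I_f(p)$ depends only on the moments of $p$ of degree at most $d$. By Carathéodory's theorem, it suffices to consider weightings with at most $\binom{n+d}{d}$ points, and copositivity is decidable. Thus the two parts of Theorem 1 cannot be combined. It also follows that, for nonrecursive $H$ and $m\in H$, the first dimension in which $F(m,\cdot)$ fails to be copositive is not bounded by any computable function of $m$.

We have not tried to minimize the degree in Theorem 1a. Our method leaves open whether Theorem 1b holds for $2\le n\le5$.

## 7 Proof of Proposition 1

Let $\alpha=\arccos(-7/25)$, and let $c_1,c_2$ be the unit vectors at angles $\alpha$ and $-\alpha$. For $\tau\ge3$, let $c_\tau$ be at angle $g_\tau\delta$, where $g_\tau=2^N+2^\tau$. Here $\delta$ is a small angle with rational sine and cosine, so all the vectors are rational. We choose $\delta$ small in terms of $N$, and then $\eta$ small in terms of $\delta$. Implied constants depend only on $N$.

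The angles between distinct vectors are $2\pi-2\alpha$, the numbers $\alpha\pm g_\tau\delta$, and the numbers $(2^\tau-2^\sigma)\delta$ for $3\le\sigma<\tau$. They are all different, which gives part a. Part b holds because $c_\tau\to-\frac{25}{14}(c_1+c_2)$ as $\delta\to0$.

For part c, the inner products in $Y$ are of three kinds:

$$1-O(\delta^2),\qquad-\tfrac7{25}+O(\delta),\qquad\cos2\alpha+O(\eta).$$

The first kind defines an equivalence relation whose classes have diameter $O(\delta)$. Between two given classes only one kind occurs. Any system of representatives of the classes has a convex combination of norm $O(\delta)$.

*There are exactly three classes.* Suppose that the third kind does not occur. Then a convex combination of representatives with coefficients $m_i$ has squared norm

$$\tfrac{32}{25}\sum_im_i^2-\tfrac7{25}+O(\delta).$$

This is negative for five equal coefficients, so there are at most four classes. But then it is always at least $\frac1{25}-O(\delta)$, a contradiction.

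So some $b_1,b_2\in Y$, in classes $Y_1,Y_2$, have an inner product of the third kind, and $\|b_1+b_2\|=\frac{14}{25}+O(\eta)$. Any $x$ outside these classes satisfies $x\cdot(b_1+b_2)\le-\frac{14}{25}+O(\delta)$. It is therefore within $O(\sqrt\delta)$ of $-(b_1+b_2)/\|b_1+b_2\|$. These points form a single class $Y_3$, whose inner products with $Y_1$ and $Y_2$ are of the second kind. The class $Y_3$ is nonempty, because the segment from $b_1$ to $b_2$ stays away from the origin.

*The set is nearly planar.* Take any $y_1\in Y_1$, $y_2\in Y_2$ and $x\in Y_3$. Up to $O(\eta)$, the angles of the pairs $(y_1,y_2)$, $(x,y_1)$ and $(x,y_2)$ are

$$\theta_0=2\pi-2\alpha,\qquad\theta_1=\alpha-g\delta,\qquad\theta_2=\alpha+g'\delta,$$

for some $g,g'\in\{\pm g_\tau:\tau\ge3\}$. The Gram determinant of three unit vectors with angles $\theta_0,\theta_1,\theta_2$ is

$$4\sin s\,\sin(s-\theta_0)\sin(s-\theta_1)\sin(s-\theta_2),\qquad s=\frac{\theta_0+\theta_1+\theta_2}{2}=\pi+\frac{(g'-g)\delta}2.$$

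The last three sines are bounded away from zero. The determinant of our triple is $O(\delta^2)$, since one of its convex combinations has norm $O(\delta)$. As $g$ and $g'$ are integers, this forces $g=g'$, and the determinant is then $O(\eta)$. So each of the three vectors is within $O(\sqrt\eta)$ of the span of the other two.

*Assigning the types.* Identify the span of $b_1,b_2$ with $\mathbb R^2$ so that $b_i=c_i+O(\eta)$. By the preceding step, every $x\in Y_3$ is within $O(\sqrt\eta)$ of a unit vector of $\mathbb R^2$ at an angle $\pm g_\tau\delta$.

Each $y\in Y_1$ is within $O(\sqrt\eta)$ of the span of $b_2$ and such an $x$, and hence of $\mathbb R^2$. Its angle with $b_2$ and its closeness to $b_1$ give $y=c_1+O(\sqrt\eta)$. Similarly, the points of $Y_2$ are $c_2+O(\sqrt\eta)$.

Two points of $Y_3$ with opposite signs would make an angle larger than $2^{N+1}\delta$. An inner product of the first kind corresponds to an angle of at most $2^N\delta+O(\sqrt\eta)$, so all the signs agree. Exchanging $b_1$ and $b_2$ if necessary, we may take them to be positive.

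Every $x\in Y$ is now within $O(\sqrt\eta)$ of some $c_{\iota(x)}$, and so

$$x\cdot y=c_{\iota(x)}\cdot c_{\iota(y)}+O(\sqrt\eta).$$

By assumption, $x\cdot y$ is within $\eta$ of an element of $\Theta$. For $\eta$ small, that element must be $c_{\iota(x)}\cdot c_{\iota(y)}$. Since $Y_1$, $Y_2$ and $Y_3$ are nonempty, the image of $\iota$ is as claimed. ∎

## References

[1] J. Acevedo, G. Blekherman, S. Debus and C. Riener. The wonderful geometry of the Vandermonde map. arXiv:2303.09512.

[2] J. Baek and L. F. Vargas. Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices. arXiv:2609.01010.

[3] J. Bausch, T. Cubitt, A. Lucia and D. Perez-Garcia. Undecidability of the spectral gap in one dimension. arXiv:1810.01858.

[4] B. Bekker. *Optimization hierarchies for extremal geometry through complete positivity.* Ph.D. thesis, Delft University of Technology, 2026. arXiv:2609.34845.

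[5] B. Bekker and F. M. de Oliveira Filho. On the convergence of the $k$-point bound for topological packing graphs. arXiv:2306.02725.

[6] S. Debus and R. Schabert. Hilbert's 17th problem for symmetric functions: undecidability and a counterexample. arXiv:2611.16690.

[7] P. Delsarte, J. M. Goethals and J. J. Seidel. Spherical codes and designs. *Geom. Dedicata*, 6:363–388, 1977.

[8] C. Dobre, M. Dür, L. Frerick and F. Vallentin. A copositive formulation for the stability number of infinite graphs. *Math. Program.*, 160:65–83, 2016.

[9] H. Hatami and S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.*, 24:547–565, 2011.

[10] E. de Klerk and D. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM J. Optim.*, 12:875–892, 2002.

[11] O. Kuryatnikova and J. C. Vera. Positive semidefinite approximations to the cone of copositive kernels. arXiv preprint, December 2018.

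[12] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[13] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17:533–540, 1965.

[14] F. Pfender. Improved Delsarte bounds for spherical codes in small dimensions. *J. Combin. Theory Ser. A*, 114:1133–1147, 2007.

[15] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 9:96–108, 1942.

[16] E. Specker. Nicht konstruktiv beweisbare Sätze der Analysis. *J. Symbolic Logic*, 14:145–158, 1949.

[17] A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.
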